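# The price of multiscale change points under an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal may contain both closely spaced large jumps and small jumps between long segments. With Gaussian errors, such multiscale signals are no harder to segment than signals with a single scale. We show that this fails when the error distribution is unknown, and we determine the price. The errors have an arbitrary unimodal density, and the *energy* of a change is its spacing times the squared Hellinger distance between the distributions on its two sides. Energy of order $\log n$ suffices if the density is known, or if all changes share one scale below about $n^{2/3}$. For an unknown density and multiscale change points, the critical energy $b$ at scale $\delta$ satisfies
$$\log b\asymp \log\log n+\frac{(\log\delta)^2}{\log n}.$$
In particular, frequent large jumps at known locations can make a small jump elsewhere undetectable. The upper bound is attained by a two-stage procedure which also locates every change at the optimal rate for a known density.

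## 1 Introduction

Two aims have shaped the recent theory of data segmentation. One is to allow *multiscale* change points, so that each change only has to be large relative to its own spacing. The other is to allow general error distributions. Cho and Kirch (2022) pursue both. They separate homogeneous from multiscale change points and show that the detection boundary is logarithmic in both cases when the errors are sub-Gaussian. They also point out that no minimax benchmark was available for other errors.

The natural benchmark for a given error distribution is what could be achieved if it were known. This can be far better than the Gaussian rate: a small jump $d$ is visible from about $|d|^{-1}$ observations under uniform errors, against $d^{-2}$ under Gaussian errors. One may hope to reach the benchmark without knowing the distribution, since the whole series is available for learning it while each change involves only a small part. However, every segment brings its own unknown level, and in a multiscale signal most segments may be much shorter than those around the change of interest. We show that the two aims therefore conflict, and we measure by how much.

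### 1.1 Main contributions

(a) **Minimax detection boundary.** For multiscale change points and an unknown unimodal density, the critical energy at scale $\delta$ is $\exp\{\Theta(\log^2\delta/\log n)\}$, up to powers of $\log n$ (Theorem 2.3). No moment, symmetry or smoothness condition is imposed.

(b) **Separation of homogeneous and multiscale problems.** Two polynomially separated scales already incur this price, even when the locations of the fine-scale changes are revealed (Theorem 2.5). To our knowledge, this is the first minimax separation between the two settings of Cho and Kirch (2022).

(c) **Learning the errors before any change is found.** We estimate shift-invariant products of the error characteristic function without bias, and convert them into a short list of candidate distributions (Section 4).

(d) **No price in localisation.** Above the boundary, the procedure matches the localisation rate of an oracle that knows the density, with a universal constant (Theorem 2.4).

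Section 2 states the results and relates them to earlier work. Sections 3 and 4 describe the second and first stages of the procedure, and Section 5 concludes. The main proofs are in Section 6, and those of the benchmark results are in the Appendix.

**Notations.** We write $e(x)=\exp(2\pi ix)$, $P\phi=\int\phi\,dP$ and $H(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The letters $c,C$ denote positive universal constants whose values may change. The sample size $n$ is taken sufficiently large, depending only on the fixed parameters $\kappa$ and $a$ where these appear.

## 2 Multiscale change point analysis

### 2.1 Change point detection problem

We observe
$$X_t=f_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $f$ is piecewise constant with change points $\theta_1<\dots<\theta_q$. With $\theta_0=0$ and $\theta_{q+1}=n$, the jumps and spacings are
$$d_j=f_{\theta_j+1}-f_{\theta_j},\qquad \delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j).$$

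**Assumption 2.1 (Error distribution).** The errors are i.i.d. with a unimodal density $p$, that is, $p$ is non-decreasing to the left of some point and non-increasing to its right.

Let $P_y$ be the law of $y+\varepsilon_1$, and put $H(d)=H(P_0,P_d)$ and $H_j=H(d_j)$. We call $\delta_jH_j$ the *energy* of the $j$-th change. For standard Gaussian errors and bounded jumps it is equivalent to the familiar $d_j^2\delta_j$.

**Definition 2.1.** Let $1\le L\le\delta$ be integers and $b>0$.

(a) $\mathcal S_p(L,\delta,b)$ is the set of signals with $\delta_j\ge L$ and $\min(\delta_j,\delta)H_j\ge b$ for all $j$. The change points are *homogeneous* if $L=\delta$, and *multiscale* without restriction if $L=1$.

(b) The *critical energy* $b_n(L,\delta)$ is the infimum of those $b$ for which some (possibly randomised) estimator satisfies $\mathsf P(\widehat q=q)\ge3/4$ for all unimodal $p$ and all $f\in\mathcal S_p(L,\delta,b)$.

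(c) $b_n^p(L,\delta)$ is defined in the same way for a single, known $p$.

### 2.2 Two benchmarks

Neither multiscale change points nor an unknown density is costly on its own.

**Proposition 2.1 (Known density).** Let $p$ be unimodal.

(a) If $\kappa\in(0,1)$, $\log^2n\le\delta\le n^{1-\kappa}$ and $L\le\delta$, then $\frac\kappa8\log n\le b^p_n(L,\delta)\le C\log n$.

(b) Let $H(d)\le1/2$, $G=\lfloor n/(q+1)\rfloor$ and $\ell=\lfloor\log (q)/\{8H(d)\}\rfloor\in[1,G/2]$. For any estimator there is a signal with $q$ jumps of size $d$ and spacings at least $G/2$ for which
$$\mathsf P\Big(\max_j|\widehat\theta_j-\theta_j|\ge\ell/2\Big)\ge1-\exp(-\sqrt q/4).$$

**Proposition 2.2 (Homogeneous change points).** If $\log^2n\le\delta\le(n/\log n)^{2/3}$, then $b_n(\delta,\delta)\asymp\log n$.

### 2.3 Minimax optimality

**Theorem 2.3.** Let $\kappa\in(0,1/2]$, $\log^2n\le\delta\le n/3$ and $L\le\delta^{1-\kappa}$. Then
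$$c\Big(\log\log n+\kappa^2\,\frac{\log^2\delta}{\log n}\Big)\le\log b_n(L,\delta)\le\log\log n+C\Big(1+\frac{\log^2\delta}{\log n}\Big).$$

Hence the critical energy is polylogarithmic if and only if $\log\delta=O(\sqrt{\log n\log\log n})$. It has the oracle order $\log n$ when $\log\delta=O(\sqrt{\log n})$. At every polynomial scale it is polynomial, as Table 1 shows.

**Table 1.** Order of the critical energy at scale $\delta=n^\beta$, $0<\beta<2/3$.

| Error density | Homogeneous change points | Multiscale change points |
|---|---|---|
| Known | $\log n$ | $\log n$ |
| Unknown | $\log n$ | $n^{\Theta(\beta^2)}$ |

Theorem 2.3 rests on two more detailed results.

**Theorem 2.4 (Upper bound).** There are a universal constant $C_1$ and an estimator, whose only input is the data, with the following property. Let $p$ be unimodal and suppose that
$$\delta_jH_j\ge C_1\log(n)\exp\Big\{C_1\frac{\log^2(1/H_j)}{\log n}\Big\}\qquad\text{for all }j.\tag{1}$$
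Then, for every $\alpha\in(0,1)$,
$$\mathsf P\Big\{\widehat q=q;\ \max_{1\le j\le q}H_j|\widehat\theta_j-\theta_j|\le C\log(3q/\alpha)\Big\}\ge1-\alpha-C/n.$$

For $q=0$ the condition on the locations is void. By Proposition 2.1 (b), knowing $p$ would not improve the localisation rate.

**Theorem 2.5 (Lower bound).** Let $L\le\delta\le n/3$ satisfy $\log^2(\delta/L)\ge200\log n\log\log n$, and put
$$b=\exp\Big\{\frac{\log^2(\delta/L)}{400\log n}\Big\}.$$
There are two priors on pairs $(p,f)$, with $p$ unimodal, under which the laws of the data are at total variation distance $o(1)$, and for which the following holds with probability $1-o(1)$.

(a) Under both priors, $f$ has large changes at the same deterministic locations, each with $\delta_j\ge L$ and $H_j\ge1/3$.

(b) Under the first prior there is no other change. Under the second there is exactly one more, with $\delta_j=\delta$ and $\delta_jH_j\ge b$.

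Consequently $b_n(L,\delta)\ge\min(b,L/3)$.

*Remark 2.1.* One mechanism explains both bounds. Short segments with unknown levels reveal a product of Fourier coefficients of $p$ only if the frequencies sum to approximately zero. At scale $\delta$, the coefficients that matter have size $\delta^{-O(1)}$ and occupy $\delta^{O(1)}$ frequencies. So $n$ observations resolve products of $s\asymp\log n/\log\delta$ factors. Phases remain free on a set of frequencies with no additive relation of $s$ terms, and the largest such set has about $\delta^{\Theta(1/s)}$ elements.

The same order holds under geometrically decaying dependence.

**Corollary 2.6.** Fix $a>0$. In Definition 2.1 (b), allow all strictly stationary errors with a unimodal marginal density and $\beta$-mixing coefficients $\beta(k)\le\exp(-ak)$, and compute $H_j$ from the marginal. In the range of Theorem 2.3,
$$\log b_n(L,\delta)\asymp\log\log n+\log^2\delta/\log n,$$
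with constants depending on $a$ and $\kappa$.

### 2.4 Comparison with the existing literature

For sub-Gaussian errors, Cho and Kirch (2022) and Verzelen et al. (2023) obtain optimal multiscale detection and localisation, and the latter show that other changes have little effect on a given one. Li and Yu (2021) retain a logarithmic boundary under moment conditions. Davis and Walther (2026) control false discoveries for general errors and prove optimality for Gaussian ones. These optimality results are expressed through $d_j^2$, which can be much smaller than $H_j$.

Madrid Padilla et al. (2019) measure changes in the Kolmogorov–Smirnov distance. For uniform errors, a condition of their type requires energy of order at least $\sqrt{\delta\log n}$. Hore and Ramdas (2026) obtain information-based localisation for a single change from the oracle likelihood ratio.

Adaptation to an unknown error density is classical in location estimation (Stone, 1975). Finite-sample Hellinger rates are obtained by Compton and Valiant (2025) for symmetric log-concave mixtures, and by Wang and Gao (2026) for symmetric log-concave densities. Compton and Valiant also show, using random staircase densities, that adaptation fails over symmetric unimodal densities. Our hard densities are staircases too, but their steps must stay hidden from a sample of size $n$ which may exceed every power of $\delta$. This is made possible by the incidental levels (Neyman and Scott, 1948) and by the arithmetic of the step frequencies.

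Learning $p$ from shifted segments is related to multi-reference alignment, where invariant moments are the standard tool (Bendory et al., 2018; Bandeira et al., 2020). There the goal is to identify the signal, whereas we need only a short list containing it. Diakonikolas and Kane (2020) show that low-order moments confine the components of a mixture to a small cover. Lemma 4.4 is a result of that kind, proved by the spanning property of maximal dissociated sets (Tao and Vu, 2006).

## 3 Segmentation with candidate scores

We split the time points into folds $\mathcal T_i=\{t:t\equiv i \bmod 4\}$. Stage 1 generates candidate scores from $\mathcal T_0$ and $\mathcal T_1$. Stage 2, described here, applies them to $\mathcal T_2$ and $\mathcal T_3$.

### 3.1 Methodology

A *score* is a measurable function $\phi:\mathbb R\to[-1,1]$. Its *gain* for a change from $P$ to $Q$ is
$$\Gamma(\phi;P,Q)=Q\phi-P\phi-P\phi^2-Q\phi^2.$$
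If $P,Q$ have densities $p,p'$ and $\phi_0=(p'-p)/\{2(p'+p)\}$, then
$$\Gamma(\phi;P,Q)=\int\{\phi_0^2-(\phi-\phi_0)^2\}(p+p'),\qquad \tfrac12H(P,Q)\le\Gamma(\phi_0;P,Q)\le H(P,Q).\tag{2}$$

The input is a finite dictionary $\mathcal D$ of scores, with costs $\lambda(\phi)\ge0$ satisfying $\sum_{\phi}\exp\{-\lambda(\phi)\}\le1$. For disjoint intervals $A,B$ of common length $4m$, put
$$T_{A,B}(\phi)=\sum_{t\in B\cap\mathcal T_2}(\phi-\tfrac12\phi^2)(X_t)-\sum_{t\in A\cap\mathcal T_2}(\phi+\tfrac12\phi^2)(X_t),\qquad T^*_{A,B}=\max_{\phi\in\mathcal D}\{T_{A,B}(\phi)-27\lambda(\phi)\}.$$

**Step 1: Scan.** For $G\in\{4,8,16,\dots\}$ and each window $((k-1)G,(k+2)G]\subset(0,n]$, let $A$ and $B$ be its first and last thirds. Call the window significant if $T^*_{A,B}>45\log n$.

**Step 2: Prune.** Visit the significant windows in order of increasing length, and retain each one that is disjoint from those already retained. Denote them by $I_1,\dots,I_{\widehat q}$ from left to right.

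**Step 3: Select.** Let $A_j,B_j\subset(0,n]$ be the intervals immediately to the left and right of $I_j$. Their common length is the largest multiple of 4 for which they meet no retained window. Let $\widehat\phi_j$ attain $T^*_{A_j,B_j}$, and let $\bar\phi_j$ be the average of $\widehat\phi_j(X_t)$ over $(A_j\cup B_j)\cap\mathcal T_2$, or zero if this set is empty.

**Step 4: Refine.** Let $\widehat\theta_j$ minimise $\sum_{t\in I_j\cap\mathcal T_3,\,t\le k}\{\widehat\phi_j(X_t)-\bar\phi_j\}$ over $k\in I_j$.

Step 2 follows Baranowski et al. (2019) and Pilliat et al. (2023). Maximising a contrast over a class of discriminators is used for online detection by Puchkin et al. (2022).

### 3.2 Consistency

**Proposition 3.1.** Let $\mathcal D$ and $\lambda$ be fixed. Suppose that for each $j$ some $\phi_j\in\mathcal D$ has gain $\gamma_j$ for the $j$-th change, with
$$\delta_jγ_j\ge C_0\{\lambda(\phi_j)+\log n\},\qquad C_0=96\cdot72\cdot5.$$
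Then, with probability at least $1-\alpha-4n^{-2}$, we have $\widehat q=q$ and $\max_j\gamma_j|\widehat\theta_j-\theta_j|\le3000\log(3q/\alpha)$.

The cost of a score thus enters the detection condition but not the localisation rate.

## 4 Candidate generation

### 4.1 Reduction to finitely many frequencies

In the proof of Theorem 2.4, unimodality is used only through the next two lemmas. Let $\Phi(W,M)$ be the set of real trigonometric polynomials with period $W$, degree at most $M^5$ and supremum norm at most 1.

**Lemma 4.1.** Let $p$ be unimodal, $d\neq0$, $M\ge8$ and $M^2|d|/2\le W\le2M^2|d|$. For every $y$, some $\phi\in\Phi(W,M)$ satisfies $\Gamma(\phi;P_y,P_{y+d})\ge H(d)/2-C/M$.

Suitable periods are found from the set $\mathcal R=\{|X_t-X_{t'}|:t,t'\in\mathcal T_0,\ t<t'\}$.

**Lemma 4.2.** Suppose $\delta_jH_j\ge96\log n$ for all $j$. With probability at least $1-2n^{-2}$, for every $j$ there is $r\in\mathcal R$ with $|d_j|/2\le r\le2|d_j|$.

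For each $r\in\mathcal R$ and each power of two $M\in[\log n,n^{1/54}]$, set
$$W=M^2r,\qquad N=2M^5,\qquad\tau=M^{-6},\qquad h=\Big\lfloor\frac{\log n}{54\log M}\Big\rfloor.$$
Then $1\le h\le M$ and $n^{-1/3}\le\tau^{2h+1}$. Write $\xi_k=\int e(kx/W)p(x)\,dx$.

### 4.2 Unbiased estimation of invariants

Call $\mathbf k=(k_0,\dots,k_l)$ *admissible* if $1\le l\le2h-1$, its entries are integers in $[-N,N]$, and they sum to zero. The product $\Pi(\mathbf k)=\prod_{a=0}^l\xi_{k_a}$ is unchanged when $p$ is translated.

Let $Y_1,\dots,Y_{n'}$ be the observations in $\mathcal T_1$, and define
$$\widehat\Pi_g(\mathbf k)=\frac1{n'-4h}\sum_{i=1}^{n'-4h}e\Big(\sum_{a=0}^lk_aY_{i+ga}/W\Big),\qquad\widehat\Pi=2\widehat\Pi_1-\widehat\Pi_2.$$
The bias caused by the change points is exactly linear in the lag $g$, so it cancels in $\widehat\Pi$. For the variance, this device is used by Hao et al. (2023).

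**Lemma 4.3.** Suppose $\delta_j\ge8\log n$ for all $j$. Given the observations in $\mathcal T_0$, the estimator $\widehat\Pi(\mathbf k)$ is unbiased. With probability at least $1-1/n$,
$$|\widehat\Pi(\mathbf k)-\Pi(\mathbf k)|\le n^{-1/3}\qquad\text{for all }r,\ M\text{ and admissible }\mathbf k.\tag{3}$$

### 4.3 From invariants to a short list

**Lemma 4.4.** From the values $\widehat\Pi(\mathbf k)$ one can construct a set $\mathcal V=\mathcal V(r,M)$ of vectors $v=(v_k)_{|k|\le N}$ such that
$$\log|\mathcal V|\le C\log(n)\exp(C\log^2M/\log n).\tag{4}$$
If (3) holds, then for every $y\in\mathbb R$ some $v\in\mathcal V$ satisfies $\max_k|v_k-\xi_ke(ky/W)|\le C\tau$.

For $\psi(x)=\sum_{|k|\le N}\psi_ke(kx/W)$, write $v[\psi]=\operatorname{Re}\sum_k\psi_kv_k$. For each $r$, each $M$ and each pair $v,v'\in\mathcal V(r,M)$, we put into $\mathcal D$ a maximiser of the estimated gain
$$v'[\phi-\phi^2]-v[\phi+\phi^2],\qquad\phi\in\Phi(W,M),\tag{5}$$
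with cost $\lambda=2\log|\mathcal V(r,M)|+3\log n$. There are at most $n^3$ pairs $(r,M)$, so $\sum_\phi\exp\{-\lambda(\phi)\}\le1$. The estimator of Theorem 2.4 is Steps 1–4 with this dictionary.

## 5 Conclusions and outlook

When the error distribution is unknown, segmentation is not a local problem: whether a change can be detected depends on how the rest of the series is divided. Theorem 2.3 gives the size of this effect over all unimodal densities.

Several points remain open.

- The constants in the exponents of Theorems 2.4 and 2.5 do not match. For $\delta=n^\beta$, the upper bound is informative only for small $\beta$.
- We do not know whether Theorem 2.5 is sharp when $\delta/L=\delta^{o(1)}$.
- The dictionary has polynomial size only when $M$ is restricted to $\exp\{O(\sqrt{\log n})\}$, and we make no claim of computational efficiency.
- Corollary 2.6 measures energy through the marginal law. A benchmark that exploits the dependence would be a different problem.

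## 6 Main proofs

### 6.1 Proof of Proposition 3.1

Let $A,B$ be disjoint intervals of length $4m$ on which the observations have laws $P$ and $Q$, respectively. For $\phi\in\mathcal D$ put
$$D=Q\phi-P\phi,\qquad V=P\phi^2+Q\phi^2,\qquad x_0=5\log n,\qquad x=\lambda(\phi)+x_0.$$
For independent $Z_t$ with $|Z_t|\le9$, the inequality $\exp(z)\le1+z+z^2$ on $[-1,1]$ and Markov's inequality give
$$\mathsf P\Big\{\Big|\sum(Z_t-\mathsf EZ_t)\Big|>\tfrac19\sum\mathsf EZ_t^2+9x\Big\}\le2\exp(-x).$$
Note that $|\phi\pm\phi^2/2|\le3|\phi|/2$, and take a union bound over $\phi$ and at most $n^3$ pairs $(A,B)$. With probability at least $1-4n^{-2}$, all of them satisfy
$$|T_{A,B}(\phi)-m(D-V/2)|\le mV/4+9x,\tag{6}$$
$$\Big|\sum_{t\in(A\cup B)\cap\mathcal T_2}\phi(X_t)-m(P\phi+Q\phi)\Big|\le mV/9+9x.\tag{7}$$
We work on this event.

If $P=Q$, then (6) gives $T^*_{A,B}\le9x_0$. Hence every significant window contains a change, in the sense that it contains some $\theta_j$ and $\theta_j+1$. If instead $A$ and $B$ lie in the segments before and after $\theta_j$ and $4m\ge\delta_j/24$, then $m\gamma_j\ge72\{\lambda(\phi_j)+x_0\}$. By (6),
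$$T^*_{A,B}\ge m\gamma_j-36\{\lambda(\phi_j)+x_0\}\ge m\gamma_j/2\ge36x_0.\tag{8}$$

*Detection.* Take $G\in(\delta_j/24,\delta_j/12]$ and $k$ with $kG\le\theta_j<(k+1)G$. By (8) this window is significant, and its length is at most $\delta_j/4$. Either it is retained, or it meets a retained window that is no longer. In both cases some retained window of length at most $\delta_j/4$ lies within $\delta_j/2$ of $\theta_j$, so it contains this change and no other. Retained windows are disjoint and each contains a change. Therefore $\widehat q=q$, $\theta_j\in I_j$ and $|I_j|\le\delta_j/4$.

*Selection.* The gaps on both sides of $I_j$ contain no change and have length at least $\delta_j/2$, so (8) applies to $(A_j,B_j)$. Let $D,V,\lambda$ now refer to $\widehat\phi_j$. By (6),
$$mD\ge mV/4+18\lambda+T^*_{A_j,B_j}-9x_0\ge mV/4+18\lambda+\tfrac34T^*_{A_j,B_j}.$$
With (8), this yields $D\ge3\gamma_j/8$, $V\le4D$ and $mD\ge2(mV/9+9x)$. Then (7) shows that $\bar\phi_j$ is within $D/4$ of $(P\widehat\phi_j+Q\widehat\phi_j)/2$.

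*Localisation.* Condition on the observations in $\mathcal T_2$. Since $Q\widehat\phi_j-\bar\phi_j\ge D/4$,
$$Q\exp\{-(\widehat\phi_j-\bar\phi_j)/32\}\le\exp(-D/128+V/1024)\le\exp(-D/256).$$
If $\widehat\theta_j>\theta_j+\ell$, some partial sum of at least $\ell/4-1$ terms $\widehat\phi_j(X_t)-\bar\phi_j$, starting just after $\theta_j$, is non-positive. By the maximal inequality for non-negative supermartingales, this has probability at most $\exp\{-(\ell/4-1)\,3\gamma_j/2048\}$. The left side is symmetric. As $\gamma_j\le1$, the conditional probability of $|\widehat\theta_j-\theta_j|>\ell$ is at most $3\exp(-\gamma_j\ell/3000)$. A union bound over $j$ completes the proof. ∎

### 6.2 Proofs of Lemmas 4.1–4.4

**Proof of Lemma 4.1.** By translation, reflection and scaling, let $y=0$, $d=1$ and the mode be 0. Then $p(x)\le1/|x|$. Put $p'=p(\cdot-1)$. We modify the function $\phi_0$ in (2) four times, losing $O(1/M)$ in gain each time.

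*Truncation.* Let $J=[-2/M,2/M]$. Set $\phi_1=-1/2$ on $J$, $\phi_1=1/2$ on $1+J$, $\phi_1=0$ outside $[-M,M]$, and $\phi_1=\phi_0$ elsewhere. By (2) the loss is $\int(\phi_1-\phi_0)^2(p+p')$, which is at most
$$\int_Jp'+\int_{1+J}p+\int_{|x|>M}|p-p'|=O(1/M).$$
Here monotonicity reduces the last integral to $\int_{M-1}^Mp+\int_{-M-1}^{-M}p$.

*Smoothing.* Let $\phi_2$ be the average of $\phi_1(\cdot+u)$ over $0\le u\le M^{-2}$, and put $\psi=\phi_1+\phi_1^2$. The difference $\psi(\cdot+u)-\psi$ vanishes on $[-1/M,1/M]$, and $p\le M$ elsewhere. Since $\min(p,M)$ has total variation at most $2M$,
$$\Big|\int\{\psi(\cdot+u)-\psi\}\,p\Big|=\Big|\int\{\psi(\cdot+u)-\psi\}\min(p,M)\Big|\le2Mu\le2/M.$$
The same bound holds for $\phi_1-\phi_1^2$ and $p'$. The gain is concave in $\phi$, so averaging over $u$ loses $O(1/M)$. The function $\phi_2$ is $M^2$-Lipschitz and supported in $E=[-M-1,M]$.

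*Periodisation.* Let $\phi_3=\sum_{k\in\mathbb Z}\phi_2(\cdot-kW)$. Each set $E+kW$ with $k\ne0$ has, on the side facing the origin, a gap of length at least $W/4$ where both densities are at least as large. These sets therefore have total mass $O(M/W)=O(1/M)$ under $p+p'$.

*Approximation.* The function $x\mapsto\phi_3(Wx)$ is $2M^4$-Lipschitz with period 1. By Jackson's theorem, convolution with a non-negative kernel gives a trigonometric polynomial of degree at most $M^5$ that is bounded by $1/2$ and uniformly within $O(1/M)$ of it. ∎

**Proof of Lemma 4.2.** Let the mode be 0. For $d>0$,
$$H(d)\le\int\{p-p(\cdot-d)\}_+\le P_0([-d,d]).$$
So some interval of length $|d_j|/2$ has $P_0$-mass at least $H_j/4$. Each segment adjacent to $\theta_j$ contains at least $\delta_j/8$ points of $\mathcal T_0$. One of their errors falls in that interval, except with probability $\exp(-\delta_jH_j/32)\le n^{-3}$. The two observations so obtained give the required $r$. ∎

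**Proof of Lemma 4.3.** Let $\mu_i$ be the signal underlying $Y_i$. Each of its segments has at least $4h$ points. By independence, the $i$-th summand of $\widehat\Pi_g(\mathbf k)$ has expectation
$$\Pi(\mathbf k)\,e\Big(\sum_ak_a\mu_{i+ga}/W\Big).$$
Its indices span fewer than $4h$ steps, so they straddle at most one change. If they straddle none, the second factor equals 1, because the $k_a$ sum to zero. If the $j$-th change falls between $i+g(a-1)$ and $i+ga$, it equals $e\{d_j(k_a+\dots+k_l)/W\}$. For each pair $(j,a)$ this happens for exactly $g$ values of $i$, all within the range of summation. Thus
$$\mathsf E\widehat\Pi_g(\mathbf k)=\Pi(\mathbf k)(1+g\zeta),\qquad\zeta=\frac1{n'-4h}\sum_{j=1}^q\sum_{a=1}^l\big[e\{d_j(k_a+\dots+k_l)/W\}-1\big],$$
and $\widehat\Pi$ is unbiased.

Summands whose indices $i$ agree modulo $4h$ are independent. Hoeffding's inequality in each residue class shows that the inequality in (3) fails for a given $(r,M,\mathbf k)$ with probability at most $Ch\exp(-cn^{1/3}/h)$. There are at most $2h(2N+1)^{2h}\le n$ admissible tuples and at most $n^3$ pairs $(r,M)$, and $h\le\log n$. A union bound gives (3). ∎

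**Proof of Lemma 4.4.** Let
$$\mathcal K=\{1\le k\le N:|\widehat\Pi(k,-k)|\ge2\tau^2\}.$$
Let $\mathcal B\subset\mathcal K$ be maximal with the property that its subsets of at most $h$ elements have distinct sums. If $|\mathcal B|\ge h$, then $(|\mathcal B|/h)^h\le\binom{|\mathcal B|}{h}\le hN$. In all cases,
$$|\mathcal B|\le2hN^{1/h}.\tag{9}$$

Let $k\in\mathcal K\setminus\mathcal B$. By maximality, two distinct subsets of $\mathcal B\cup\{k\}$ with at most $h$ elements have the same sum. After their common elements are removed, one of them must still contain $k$. So we can fix a relation
$$k+k_1+\dots+k_l=0,\qquad k_1,\dots,k_l\in\pm\mathcal B,\quad1\le l\le2h-1.$$

Let $\mathcal G$ be a set of at most $Ch^2\tau^{-4}$ non-zero complex numbers which is $(\tau^2/h)$-dense in the unit disc. Each choice of $(v_k)_{k\in\mathcal B}\in\mathcal G^{\mathcal B}$ defines one element of $\mathcal V$ through $v_0=1$, $v_{-k}=\overline{v_k}$ and
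$$v_k=\frac{\widehat\Pi(k,k_1,\dots,k_l)}{v_{k_1}\cdots v_{k_l}}\quad(k\in\mathcal K\setminus\mathcal B),\qquad v_k=0\quad(1\le k\le N,\ k\notin\mathcal K).$$
By (9), $\log|\mathcal V|\le ChN^{1/h}\log M$. Since $h\asymp\log n/\log M$, this is (4).

Now assume (3). Then $|\xi_k|\ge\tau$ for $k\in\mathcal K$, and $|\xi_k|\le2\tau$ for the other $k\in\{1,\dots,N\}$. Fix $y$ and put $\xi_k'=\xi_ke(ky/W)$, which has the same admissible products as $\xi$. For $k\in\mathcal B$ choose $v_k$ within $\tau^2/h$ of $\xi'_k$, so that $|v_k/\xi_k'-1|\le\tau/h$.

For $k\in\mathcal K\setminus\mathcal B$, the product $\Pi$ in its relation has modulus at least $\tau^{2h}$. Hence $|\widehat\Pi/\Pi-1|\le\tau$, and
$$\frac{v_k}{\xi'_k}=\frac{\widehat\Pi}{\Pi}\prod_{a=1}^l\frac{\xi'_{k_a}}{v_{k_a}}=1+O(\tau).$$
As $|\xi_k'|\le1$, every coordinate has error $O(\tau)$. ∎

### 6.3 Proof of Theorem 2.4

For large $C_1$, condition (1) implies the hypotheses of Lemmas 4.2 and 4.3. Condition on the observations in $\mathcal T_0\cup\mathcal T_1$, and assume the conclusions of both lemmas.

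Fix $j$ and take $r$ from Lemma 4.2. Let $M$ be the smallest power of two exceeding $\max(\log n,C_2/H_j)$, where $C_2$ is a universal constant chosen below. Since $\delta_jH_j\le n$, condition (1) forces $\log(1/H_j)\le C_1^{-1/2}\log n$. Thus $M\le n^{1/54}$ when $C_1$ is large.

Lemma 4.4 provides $v,v'\in\mathcal V(r,M)$ for the levels $f_{\theta_j}$ and $f_{\theta_j+1}$. For $\phi\in\Phi(W,M)$, the functions $\phi\pm\phi^2$ have degree at most $N$ and coefficients of modulus at most 2. So (5) differs from the true gain by $O(N\tau)=O(1/M)$, uniformly in $\phi$. By Lemma 4.1, its maximiser $\phi_j$ has gain
$$\gamma_j\ge H_j/2-C/M\ge H_j/4,$$
once $C_2$ is large enough.

We have $\log^2M\le2\log^2(1/H_j)+C(\log\log n)^2$, so (4) gives
$$\lambda(\phi_j)\le C\log(n)\exp\{C\log^2(1/H_j)/\log n\}.$$
For large $C_1$, condition (1) therefore implies the hypothesis of Proposition 3.1, which gives the result. ∎

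### 6.4 Proof of Theorem 2.5

Put $\varrho=\delta/L$ and
$$s=\Big\lceil\frac{10\log n}{\log\varrho}\Big\rceil,\quad R=\lfloor\varrho^{1/(14s)}\rfloor,\quad K=R^4,\quad d=\delta^{-1/2}R^{-1/4},\quad\omega=\frac1{4Rd}=\frac{\sqrt\delta}{4R^{3/4}}.$$
Then $10\le s\le11\log n/\log\varrho\le\log n$. Using the assumption on $\varrho$, we obtain
$$R\ge\Big\lfloor\exp\Big(\frac{\log^2\varrho}{154\log n}\Big)\Big\rfloor\ge(\log n)^{5/4},\qquad R\le\varrho^{1/140},\qquad\omega\ge R^{60}.\tag{10}$$

**Step 1: Frequencies without short relations.** Let $\mathcal Z\subset\mathbb Z^K$ consist of all sums of at most $s$ vectors of the form $r\mathbf e_i$, where $0<|r|<R$ and $\mathbf e_i$ is a coordinate vector. Then $|\mathcal Z|\le(2KR)^s$.

Draw $\boldsymbol\omega=(\omega_1,\dots,\omega_K)$ uniformly from $[\omega,2\omega]^K$. For $z\ne0$, the event $|z\cdot\boldsymbol\omega|<\sqrt LR^6$ has probability at most $2\sqrt LR^6/\omega\le R^7\varrho^{-1/2}$. Since $(2R^5)^sR^7<R^{7s}\le\varrho^{1/2}$, we may fix $\boldsymbol\omega$ such that
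$$|z\cdot\boldsymbol\omega|\ge\sqrt LR^6\qquad\text{for all }z\in\mathcal Z\setminus\{0\}.\tag{11}$$

**Step 2: The densities.** Let $F(y)=\sum_{|r|<R}(1-|r|/R)e(ry)$ be the Fejér kernel. It is non-negative, and $F(y)\ge4R/\pi^2$ for $|y|\le1/(2R)$. Let $S$ be the corresponding Fejér mean of the sawtooth $y-\lfloor y\rfloor-1/2$. Then $|S|\le1/2$, $\int_0^1S=0$ and $S'=1-F$.

Let $p_0$ be the standard normal density, and put $\chi_i(x)=\exp\{-K^2(x-x_i)^2\}$ with $x_i=2+i/K$. For $\sigma\in[0,1)^K$ define
$$p_\sigma=p_0(1+\eta_\sigma),\qquad\eta_\sigma(x)=\frac{c_1}\omega\sum_{i=1}^K\chi_i(x)S(\omega_ix+\sigma_i)-a_\sigma,$$
where the constant $a_\sigma$ makes $\int\eta_\sigma p_0=0$.

We use the following identity twice. If $\psi(u)$ is a positive multiple of $\exp\{-\Lambda(u-u_0)^2/2\}$, then
$$\Big|\int\psi(u)e(\nu u)\,du\Big|=\exp(-2\pi^2\nu^2/\Lambda)\int\psi(u)\,du.\tag{12}$$
Applied to $p_0\chi_i$, it gives $|a_\sigma|\le\exp(-R^3)$.

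We have $\sum_i\chi_i\le C$ and $\sum_i|\chi_i'|\le CK\le C\omega$. So a small universal $c_1$ ensures $|\eta_\sigma|\le1/\omega$ and
$$(\log p_\sigma)'(x)\le-x+\frac12-\frac{c_1}2\sum_i\chi_i(x)F(\omega_ix+\sigma_i).\tag{13}$$
Thus $p_\sigma$ decreases on $[1,\infty)$. On $(-\infty,1]$, the first two derivatives of $\eta_\sigma$ are $O\{n^C\exp(-K^2)\}=o(1)$, so $\log p_\sigma$ is concave there. Hence $p_\sigma$ is unimodal.

Consider the points $x$ such that, for some $i$, we have $[x-d,x]\subset[x_i-1/K,x_i]$ and $\omega_ix+\sigma_i\in[0,1/(2R)]$ modulo 1. They form a subset of $[2,3]$ of measure at least $c/R$. Since $\omega_id\le1/(2R)$, inequality (13) gives $\log p_\sigma(x-d)-\log p_\sigma(x)\ge cRd$ at each of them. Therefore every $p_\sigma$ satisfies $H(d)\ge cRd^2$, and by (10)
$$\delta H(d)\ge c\sqrt R\ge b.\tag{14}$$
Moreover $p_\sigma/p_0\to1$ uniformly. So every jump of size at least 2 has $H\ge1-\exp(-1/2)-o(1)\ge1/3$.

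**Step 3: The priors.** Draw $\sigma$ uniformly. Divide $(2\delta,n]$ into fixed *short segments* with lengths in $[L,2L)$. Their levels are alternately $4+u$ and $8+u$, with an independent $u\sim N(0,1/R)$ for each segment.

Under the first prior, $f=0$ on $(0,2\delta]$. Under the second, $f=0$ on $(0,\delta]$ and $f=d$ on $(\delta,2\delta]$. By (10), all offsets satisfy $|u|\le1$ with probability $1-o(1)$. Together with (14), this gives (a) and (b).

**Step 4: The short segments do not reveal $\sigma$.** Let $w$ be the density of $u$. A short segment of length $\ell$ has density
$$m_\sigma(\mathbf y)=\sum_{T\subset\{1,\dots,\ell\}}\int w(u)\prod_{t=1}^\ell p_0(y_t-u)\prod_{t\in T}\eta_\sigma(y_t-u)\,du.$$
Denote the term with $T=\emptyset$ by $m_*$. It is a probability density.

For fixed $u$, the products over different sets $T$ are orthogonal under $\prod_tp_0(y_t-u)$. Also $2L/\omega^2=32R^{3/2}/\varrho\le\varrho^{-1/2}$. So the sum of the terms with $|T|>s$ has $L^1$ norm at most
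$$\Big\{\sum_{k>s}(2L/\omega^2)^k\Big\}^{1/2}\le\varrho^{-s/4}\le n^{-2}.$$

For $|T|\le s$, expand each factor $\eta_\sigma$ into the constant $-a_\sigma$ and the terms $\chi_i(x)e\{r(\omega_ix+\sigma_i)\}$, $0<|r|<R$, whose coefficients have modulus at most 1. In total this produces at most $(s+1)(4LKR)^s\le\exp(C\log^2n)$ integrals. Those containing $a_\sigma$ are bounded by $\exp(-R^3)m_*(\mathbf y)$.

Each remaining integral is indexed by $(i_t,r_t)_{t\in T}$. It depends on $\sigma$ only through the factor $e(z\cdot\sigma)$, where $z=\sum_{t\in T}r_t\mathbf e_{i_t}\in\mathcal Z$.

- If $z=0$, the integral does not depend on $\sigma$.
- If $z\ne0$, the integrand is, up to a factor free of $u$, a Gaussian function of $u$ times $e(-u\,z\cdot\boldsymbol\omega)$. Its precision is $\Lambda=R+\ell+2|T|K^2\le5LR^9$. By (11), (12) and $\chi_i\le1$, the integral is bounded by $\exp(-R^3)m_*(\mathbf y)$.

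Since $R\ge\log n$, we conclude that $\|m_\sigma-m_{\sigma'}\|_1\le4n^{-2}$ for all $\sigma,\sigma'$. At a cost of $O(1/n)$ in total variation, we may therefore generate all short segments from one fixed $\sigma'$. They are then independent of $X_1,\dots,X_{2\delta}$ and have the same law under both priors.

**Step 5: The first $2\delta$ observations do not reveal the change.** We use the second moment method (Ingster and Suslina, 2003). Let $\sigma,\sigma'$ be independent and uniform, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(p_0)$. Since $\eta_{\sigma'}$ has mean zero,
$$\langle\eta_\sigma,\eta_{\sigma'}\rangle=\sum_{i=1}^K\frac{c_1}\omega\big\langle\chi_iS(\omega_i\cdot+\sigma_i),\eta_{\sigma'}\big\rangle.$$
Given $\sigma'$, the summands are independent, centred and bounded by $C/(\omega^2K)$. By Hoeffding's lemma,
$$1+\chi^2\big(\mathsf E_\sigma p_\sigma^{\otimes2\delta},p_0^{\otimes2\delta}\big)=\mathsf E(1+\langle\eta_\sigma,\eta_{\sigma'}\rangle)^{2\delta}\le\exp\Big(\frac{C\delta^2}{\omega^4K}\Big)\le\exp(C/R)\to1.$$
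So under either prior, the first $2\delta$ errors may be replaced by i.i.d. standard normal variables at a cost of $o(1)$ in total variation. The two resulting Gaussian laws are at distance at most $\sqrt\delta\,d=R^{-1/4}\to0$.

Finally, with probability $1-o(1)$ both priors produce signals in $\mathcal S_p(L,\delta,\min(b,L/3))$, and their numbers of changes differ by one. An estimator that is correct with probability $3/4$ on this class would test between them with total error at most $1/2+o(1)$, which is impossible. ∎

### 6.5 Proofs of Theorem 2.3 and Corollary 2.6

Let $b=C_1\log(n)\exp(C_1\log^2\delta/\log n)$. Every signal in $\mathcal S_p(L,\delta,b)$ has $H_j\ge1/\delta$ and hence satisfies (1). Theorem 2.4 gives the upper bound.

For the lower bound, first suppose that $\kappa^2\log^2\delta\ge200\log n\log\log n$. Put $L'=\lfloor\delta^{1-\kappa}\rfloor\ge L$, and note that $L'/3\ge\delta^{1/400}$. By Theorem 2.5,
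$$\log b_n(L,\delta)\ge\log b_n(L',\delta)\ge\frac{\kappa^2\log^2\delta}{400\log n}\ge\frac12\log\log n.$$
Otherwise $\delta\le\sqrt n$, and Proposition 2.1 (a) gives
$$\log b_n(L,\delta)\ge\frac12\log\log n\ge\frac{\kappa^2\log^2\delta}{400\log n}.$$
This proves Theorem 2.3.

The lower bound in Corollary 2.6 follows because the class contains the i.i.d. errors. For the upper bound, keep every $m$-th observation, with $m=\lceil2a^{-1}\log n\rceil$. The retained errors are within $n\beta(m)\le1/n$ of an i.i.d. sequence in total variation. If all $\delta_j\ge2m$, the thinned signal has the same jumps and spacings at least $\delta_j/(2m)$. By Theorem 2.4, energy $2mC_1\log(n)\exp(2C_1\log^2\delta/\log n)$ suffices. ∎

## Appendix: Proofs of the results in Section 2.2

### A.1 Proof of Proposition 2.1

For the upper bound in (a), use the dictionary (5) with $M=n$, taking as $\mathcal V$ the known vectors $(\xi_ke(ky))_{|k|\le N}$ with $y\in n^{-12}\mathbb Z\cap[0,1)$. All costs are $O(\log n)$. The argument of Section 6.3 gives gains of at least $H_j/2-C/n$, and Proposition 3.1 applies.

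For the lower bounds, let $g_0,g_1$ be the densities of $\ell$ observations from $P_0$ and $P_d$, where $H(d)\le1/2$. By the Cauchy–Schwarz inequality,
$$v_\ell:=\frac12\int\frac{g_0g_1}{g_0+g_1}\ge\frac14\{1-H(d)\}^{2\ell}\ge\frac14\exp\{-4\ell H(d)\}.$$

(a) Since $H$ is continuous with range containing $[0,1)$, we can choose $d$ with $\delta H(d)=\frac\kappa8\log n$. Cut $(0,n]$ into blocks of length $\delta$, the last absorbing the remainder. Raise each even block, other than the last block, by $d$ independently with probability $1/2$. There are $m\ge n^\kappa/4$ such blocks, and $q$ is twice the number raised.

Given the data, the indicators are independent Bernoulli variables. Their parameters $\pi_i$ are i.i.d., with $\mathsf E\pi_i(1-\pi_i)=v_\delta\ge n^{-\kappa/2}/4$. By Fourier inversion, the largest posterior probability of any value of $q$ is at most
$$\int_0^1\prod_i|1-\pi_i+\pi_ie(x)|\,dx\le\int_0^1\prod_i\{1-\pi_i(1-\pi_i)(1-\cos2\pi x)\}\,dx.$$
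The expectation of this bound is at most $\int_0^1\exp\{-mv_\delta(1-\cos2\pi x)\}\,dx\to0$.

(b) Draw $\theta_j$ from $\{jG,jG+\ell\}$ uniformly and independently. An estimator with all errors below $\ell/2$ solves $q$ independent testing problems. Each has Bayes error $\frac12\int\min(g_0,g_1)\ge v_\ell\ge q^{-1/2}/4$. So it succeeds with probability at most $\exp(-\sqrt q/4)$. ∎

### A.2 Proof of Proposition 2.2

The lower bound follows from Proposition 2.1 (a). For the upper bound we estimate the signal and the density jointly, by the likelihood argument of Barron and Cover (1991); see also Baraud et al. (2017).

Let $f\in\mathcal S_p(\delta,\delta,C_3\log n)$, so that $f$ has at most $n/\delta$ segments. For $r\in\mathcal R$, put $W=n^2r$ and
$$Z_i=Y_i/W+n^{-7}U_i\bmod1,$$
with independent uniform $U_i$ on $[0,1]$. Each $Z_i$ has density $g_y=g(\cdot-y)$ for some $y$, where $g\le n^7$ and $\|g_y-g\|_1\le2n^7|y|$. Convolution with a uniform law preserves unimodality (Ibragimov, 1956). So, when the circle is cut at the mode, $g$ is the sum of a non-increasing and a non-decreasing function.

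*Approximation.* Put $\epsilon=\delta^{-1/2}$. Round both monotone parts up to the set $\{n^{-1}(1+\epsilon)^i:i\ge0\}$, and then up to multiples of $1/n$. Their sum has $O(\sqrt\delta\log n)$ steps. On each cell of the grid of mesh $n^{-10}$, replace it by its maximum over that cell and its two neighbours, and call the result $\bar g$.

For $|y|\le n^{-10}$, the function $u=\bar g-g_y$ satisfies $0\le u\le\epsilon g_y+u'$ for some $u'\ge0$ with $\int u'\le C/n$. Hence $\int u^2/\bar g\le C/\delta$. The normalised density $g^\circ=\bar g/\int\bar g$ therefore satisfies
$$\int\frac{g_y^2}{g^\circ}=\Big(1+\int u\Big)\Big(1-\int u+\int\frac{u^2}{\bar g}\Big)\le1+\frac C\delta.\tag{15}$$

*Estimation.* Consider the normalised step functions with at most $C\sqrt\delta\log n$ steps on the grid and unnormalised heights in $n^{-1}\{1,\dots,n^9\}$. Let $\mathcal M$ consist of the product densities obtained by translating one of them along a grid-valued signal with at most $n/\delta$ segments. Since $\delta^{3/2}\le n/\log n$,
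$$\log|\mathcal M|\le C(\sqrt\delta\log n+n/\delta)\log n\le C(n/\delta)\log n.$$

Let $P=\bigotimes_iP^{(i)}$ be the true density of $(Z_i)$. By Markov's inequality, with probability at least $1-2n^{-3}$ both
$$\tfrac12\log(Q/P)\le-\sum_iH(P^{(i)},Q^{(i)})+\log(n^3|\mathcal M|)\qquad\text{for all }Q\in\mathcal M$$
and $\log(P/Q^\circ)\le Cn/\delta+3\log n$ hold at the data. Here $Q^\circ\in\mathcal M$ is built from $g^\circ$ and the rounded true signal, and we have used (15).

The maximum likelihood estimator $\widehat Q$ over $\mathcal M$ thus satisfies $\sum_iH(P^{(i)},\widehat Q^{(i)})\le C(n/\delta)\log n$. Let $\widehat g$ be its step density, and consider the smallest term of this sum. It shows that every $g_y$ is within $\epsilon_0=C\log (n)/\delta$, in $H$, of a grid translate of $\widehat g$. A union bound makes this hold for all $r\in\mathcal R$.

*Scores.* If $H(P,P')\le\epsilon_0$ and $|\psi|\le1$, the Cauchy–Schwarz inequality gives
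$$|P\psi-P'\psi|\le2\sqrt{2\epsilon_0P\psi^2}+2\epsilon_0\le\tfrac14P\psi^2+10\epsilon_0.$$
Apply this to $\psi=\phi/2\pm\phi^2/4$. If also $H(Q,Q')\le\epsilon_0$, we obtain
$$\Gamma(\phi/2;P',Q')\ge\tfrac12\Gamma(\phi;P,Q)-20\epsilon_0.\tag{16}$$

For each $r$ and each pair of grid translates of $\widehat g$, let $\phi$ maximise their gain over $\Phi(1,n)$, and put $\phi(\cdot/W)/2$ into the dictionary. Its size is polynomial in $n$, so all costs can be taken to be $O(\log n)$.

By Bernstein's inequality for trigonometric polynomials, the perturbations $n^{-7}U_i$ alter these gains by $O(1/n)$. Lemma 4.1 with $M=n$, Lemma 4.2 and two applications of (16) now give, for each $j$, a score with gain at least $H_j/8-C\epsilon_0$. This is at least $H_j/16$ when $C_3$ is large, and Proposition 3.1 completes the proof. ∎
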